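# The price of forgetting the Lanczos basis: one-pass approximate inverse preconditioners for symmetric indefinite systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many vectors must be kept during a long Lanczos run on a nonsingular symmetric matrix, in order to obtain a preconditioner as good as the best low-rank one chosen in hindsight. The benchmarks are the positive definite modifications of the identity on the $m$-th Krylov subspace with at most $p$ positive and $q$ negative directions. Quality is the ratio of the extreme eigenvalue moduli of the preconditioned matrix, and arithmetic is exact. Let $\ell=p+q$ and $m\ge 2\ell+2$. With at most three further Lanczos steps, all the benchmarks are matched using $\ell+5$ stored vectors and two passes, or $2\ell+6$ stored vectors and one pass. The factor two is necessary. A one-pass scheme which holds fewer than $2\ell$ combinations of the Lanczos vectors, and forms no other matrix-vector products, loses an arbitrarily large factor on some indefinite matrix.

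**Keywords** Preconditioners · Symmetric indefinite linear systems · Limited memory · Krylov-subspace methods

## 1 Introduction

We consider positive definite preconditioners for the linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},$$

where $A$ is symmetric, nonsingular, possibly indefinite, and available only through products with vectors. Newton's equations of nonconvex problems and KKT systems are typical examples. When several systems share the same matrix, the first solve can supply a preconditioner for the others.

Fasano and Roma [6,7] build approximate inverse preconditioners in this way, from $h$ steps of a Krylov-subspace method. Every Lanczos vector is stored, so $h$ must be small. In [7, Sect. 5] they discuss keeping only the first or the last vectors of a longer run, and their conclusions call for an extension to indefinite systems. Such an extension, again based on a few steps, was given in [1]. These two issues suggest the following question.

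*If the run is long and each Lanczos vector is seen only once, how much memory is needed to do as well as the best $\ell$-vector preconditioner that could be formed from the whole basis, with full knowledge of $A$?*

We show that, when the inertia of the benchmark correction is prescribed, the answer lies between $2\ell$ and $2\ell+6$ (Theorems 4.3 and 4.4). When only its rank $r$ is prescribed, the answer lies between $4r$ and $4r+6$. These statements concern the spectral condition number, in exact arithmetic and in the storage model of Definition 2.2. The upper bounds need a run of at least $2\ell+2$ (respectively $4r+2$) steps. They require no spectral estimate, no gap and no converged Ritz vector.

Limited memory preconditioners for a *given* subspace are analyzed in [10] and, for indefinite matrices, in [9]; see [2] for a survey. To *find* a subspace with bounded storage, recycled MINRES [15] restarts with harmonic Ritz vectors, while eigCG [13] uses Ritz vectors of two consecutive steps and is observed to follow unrestarted Lanczos closely. Lanczos with compression [3] follows it up to an approximation error. These methods aim at eigenvectors, and we know of no guarantee comparing their preconditioners with the best possible one.

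Our scheme does not aim at eigenvectors. It exploits the known fact that optimal subspaces in the spectral norm are far from unique [8]. Like absolute value preconditioning [14], it works with approximations of $(A^2)^{-1/2}$.

Section 2 fixes the benchmarks and the storage model, and Sect. 3 defines the preconditioners. The main results are in Sect. 4. Section 5 deals with singular values and with Ritz restarts, and Sect. 6 concludes. The lower bound is proved in the Appendix.

Throughout, $\Lambda[B]$ is the spectrum of $B$, $\|\cdot\|$ is the Euclidean norm and $e_j$ is a coordinate vector. For symmetric $B$, we write $\lambda_i(B)$ for the $i$-th smallest eigenvalue, $i_+(B)$ and $i_-(B)$ for the numbers of positive and negative eigenvalues, and $B^\dagger$ for the pseudoinverse. The symbol $\preceq$ denotes the semidefinite order.

## 2 Preliminaries

After $j$ steps the Lanczos process started from $b$ gives

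$$AR_j=R_jT_j+\rho_{j+1}u_{j+1}e_j^T. \tag{2.1}$$

Here $R_j=(u_1\cdots u_j)$ is an orthonormal basis of the Krylov subspace $\mathcal K_j$, and $T_j$ is tridiagonal and irreducible. If $\rho_{j+1}=0$ the process terminates, and all later vectors are taken to be zero. If $T_j$ is singular, then $\rho_{j+1}\ne0$ and $T_{j+1}$ is nonsingular, by strict interlacing.

The matrices

$$G_j=R_j^TA^2R_j=T_j^2+\rho_{j+1}^2e_je_j^T \tag{2.2}$$

are positive definite and pentadiagonal, and each is a leading submatrix of the next. Let $G_j=U_j^TU_j$ be the Cholesky factorization, and set $g_j=U_j^{-1}e_j$ and $y_j=R_jg_j$, with $y_0=y_{-1}=0$. Then

$$G_j^{-1}=(G_{j-1}^{-1}\oplus0)+g_jg_j^T,\qquad y_j\in\operatorname{span}\{y_{j-2},y_{j-1},u_j\}. \tag{2.3}$$

Up to sign, the $y_j$ are the search directions of MINRES [12].

For $N\succ0$, let $\alpha(N)$ and $\beta(N)$ be the smallest and largest moduli of the eigenvalues of $NA$. As in [7, (6.1)], put $\kappa(NA)=\beta(N)/\alpha(N)$. This ratio gives the standard bound $2\big((\kappa-1)/(\kappa+1)\big)^{\lfloor k/2\rfloor}$ for $k$ preconditioned MINRES steps [11].

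**Definition 2.1** The class $\mathcal C_m(p,q)$ consists of all $N\succ0$ such that

$$\operatorname{range}(N-I)\subseteq\mathcal K_m,\qquad i_+(N-I)\le p,\qquad i_-(N-I)\le q.$$

We write $\ell=p+q$.

Members of this class may depend on the whole of $A$. For suitable $p,q$, it contains the positive definite matrices $M_h^\sharp(a,\delta)$ of [7] with $h<m$, as well as those built on any selection of the first $m$ Lanczos vectors or of their combinations.

**Definition 2.2** A *one-pass scheme with memory $d$* generates subspaces

$$\mathcal V_0=\{0\},\qquad \mathcal V_j\subseteq\mathcal V_{j-1}+\operatorname{span}\{u_j\},\qquad \dim\mathcal V_j\le d.$$

At some index $j$ it stops and returns $M\succ0$ with $\operatorname{range}(M-I)\subseteq\mathcal V_j$. Its decisions at index $j$ are functions of the outcome of the first $j$ Lanczos steps.

Thus we count the stored vectors of length $n$, apart from those of the Lanczos recurrence itself. Computations with the coefficients are unrestricted, and $A$ is applied to Lanczos vectors only.

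**Lemma 2.3** *Let $N\succ0$, $\alpha=\alpha(N)$ and $\beta=\beta(N)$.*

(i) *If $x,y$ are unit vectors in $\ker(N-I)$, then $|x^TAy|\le\beta$ and $|x^TA^{-1}y|\le1/\alpha$.*

(ii) *If $N\in\mathcal C_m(p,q)$, then $A$ has at most $p$ eigenvalues in each of $(-\alpha,0)$ and $(0,\alpha)$, and at most $q$ in each of $(-\infty,-\beta)$ and $(\beta,\infty)$.*

*Proof* The matrix $B=N^{1/2}AN^{1/2}$ has $\|B\|=\beta$ and $\|B^{-1}\|=1/\alpha$. Item (i) follows from $x^TA^{\pm1}y=x^TB^{\pm1}y$. The same two norms give

$$\pm\alpha A^{-1}-I\preceq N-I,\qquad \pm A/\beta-I\preceq N^{-1}-I.$$

The right-hand sides have at most $p$ and $q$ positive eigenvalues, respectively, which proves (ii). □

## 3 Motivations and definition of the preconditioners

Lemma 2.3 leaves room for one vector to remove *two* outlying eigenvalues, one of each sign. This does occur, if two eigenvectors are mixed in the spirit of Fan and Pall [5].

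Let $\lambda,\lambda',c>0$. Put $\epsilon=1$ if $\lambda,\lambda'\le c$, or $\epsilon=-1$ if $\lambda,\lambda'\ge c$, and define $w\in\mathbb R^2$ by

$$\epsilon w_1^2=\frac{c^2-\lambda^2}{\lambda(\lambda+\lambda')},\qquad \epsilon w_2^2=\frac{c^2-\lambda'^2}{\lambda'(\lambda+\lambda')}.$$

Then $1+\epsilon\|w\|^2=c^2/(\lambda\lambda')$, so $I+\epsilon ww^T\succ0$. Computing trace and determinant gives

$$\Lambda\big[(I+\epsilon ww^T)\operatorname{diag}(\lambda,-\lambda')\big]=\{-c,c\}. \tag{3.1}$$

In hindsight one knows which outliers to pair. A one-pass scheme does not, and it cannot undo a pairing. We therefore keep one vector per outlier and work with $G_j$, which ignores signs. Vectors are discarded by Wedderburn's rank reduction formula [4], used as follows.

**Lemma 3.1** *Let $L\preceq E$ be symmetric, with $i_+(E)>i_+(L)$. There exist $\theta\ge0$ and $x$ such that $(L+\theta E)x=0$ and $Ex\ne0$. For any such pair $x^TEx>0$, and*

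$$E'=\operatorname{red}(E,L)\stackrel{\rm def}{=}E-\frac{Exx^TE}{x^TEx}$$

*satisfies $L\preceq E'\preceq E$, $\operatorname{range}(E')\subseteq\operatorname{range}(E)$, $i_+(E')=i_+(E)-1$ and $i_-(E')=i_-(E)$.*

*Proof* If no pair existed, then $\ker(L+\theta E)=\ker L\cap\ker E$ for all $\theta\ge0$, and the inertia of $L+\theta E$ would be constant. But for large $\theta$ we have $i_+(L+\theta E)\ge i_+(E)>i_+(L)$.

Since $E-L\succeq0$ and $(E-L)x=(1+\theta)Ex\ne0$, we get $x^TEx>0$. Write an arbitrary vector as $y+cx$ with $x^TEy=0$. On it, the quadratic forms of $E$, $E'$ and $L$ take the values

$$y^TEy+c^2x^TEx,\qquad y^TEy,\qquad y^TLy-\theta c^2x^TEx.$$

This gives the inequalities and the inertia. The range inclusion is clear from the formula. □

Given integers $s,t\ge0$, let $j_0=s+t+1$, and for $j\ge j_0$ set

$$\mu_j=\lambda_{s+1}(G_j),\qquad \nu_j=\lambda_{j-t}(G_j),\qquad \gamma=\mu_{j_0}=\nu_{j_0}.$$

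By Cauchy interlacing the intervals $[\mu_j,\nu_j]$ increase with $j$, so they all contain $\gamma$.

**Table 1** The one-pass recursion

> Set $E_{j_0}=\gamma G_{j_0}^{-1}-I$. For $j=j_0+1,j_0+2,\dots$:
>
> 1. Set $E=(E_{j-1}\oplus0)+\gamma g_jg_j^T-e_je_j^T$.
> 2. If $i_+(E)>s$, replace $E$ by $\operatorname{red}(E,\ \mu_jG_j^{-1}-I)$.
> 3. If $i_-(E)>t$, replace $E$ by $-\operatorname{red}(-E,\ I-\nu_jG_j^{-1})$.
> 4. Set $E_j=E$.

Without steps 2 and 3, the matrix $I+R_jE_jR_j^T$ would be $M_j^\sharp(0,\delta)$ of [7], with $G_j$ in place of $T_j$ and $\delta^{-2}=\gamma$. In those steps one may take $\theta=0$ and let $x$ be an eigenvector of $G_j$ for $\mu_j$ or $\nu_j$, provided $Ex\neq0$.

It remains to account for the part of $A$ that the run has not explored. Suppose $T=T_m$ is nonsingular. Write $R=R_m$, $u=u_{m+1}$, $\rho=\rho_{m+1}$ and $\Pi=I-RR^T$, and set

$$z=RT^{-1}e_m,\qquad X=I-\rho zu^T,\qquad S=\Pi A\Pi-\rho^2(e_m^TT^{-1}e_m)uu^T.$$

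The matrix $X$ is nonsingular because $u^Tz=0$. Block elimination in (2.1) gives

$$X^TAX=RTR^T+S,\qquad A^{-1}=X(RT^{-1}R^T+S^\dagger)X^T, \tag{3.2}$$

and $S$ is nonsingular on $\mathcal K_m^\perp$. If $\rho=0$ put $F=\Pi$. Otherwise put

$$v=\frac{S^2u}{\|Su\|^2},\qquad F=(\Pi-uv^T)(\Pi-vu^T)+\frac{\gamma\,uu^T}{\|Su\|^2}.$$

This is a scaled one-vector limited memory preconditioner [10] for $S^2$. The vector $v$ lies in $\operatorname{span}\{u_{m+1},u_{m+2},u_{m+3}\}$, and $F$ is known after $m+2$ Lanczos steps. For $B\succ0$ of order $m$, we define

$$M(B)\stackrel{\rm def}{=}X\big(RBR^T+F^{1/2}\big)X^T. \tag{3.3}$$

Each of the three factors fixes every vector orthogonal to $z,u_{m+1},u_{m+2},u_{m+3}$ and to the range of $R(B-I)$. Hence

$$\operatorname{range}(M(B)-I)\subseteq\operatorname{range}(R(B-I))+\operatorname{span}\{z,u_{m+1},u_{m+2},u_{m+3}\}. \tag{3.4}$$

## 4 Structural properties and memory requirements

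We first show that repeated reductions accumulate no loss.

**Proposition 4.1** *The recursion in Table 1 is well defined. For all $j\ge j_0$ it gives $i_+(E_j)\le s$, $i_-(E_j)\le t$ and*

$$\mu_jG_j^{-1}\preceq I+E_j\preceq\nu_jG_j^{-1}. \tag{4.1}$$

*The subspaces $\mathcal V_j=\mathcal K_j$ for $j<j_0$, and $\mathcal V_j=\operatorname{range}(R_jE_j)+\operatorname{span}\{y_{j-1},y_j\}$ for $j\ge j_0$, satisfy Definition 2.2 with $d=s+t+2$.*

*Proof* The claims at $j_0$ follow from the choice of $\gamma$. Assume them at $j-1$. After step 1,

$$I+E=\big((I+E_{j-1})\oplus0\big)+\gamma g_jg_j^T.$$

This matrix satisfies the bounds (4.1), by (2.3) and because $\gamma\in[\mu_{j-1},\nu_{j-1}]\subseteq[\mu_j,\nu_j]$. Also $i_+(E)\le s+1$ and $i_-(E)\le t+1$.

We have $i_+(\mu_jG_j^{-1}-I)\le s$ and $i_+(I-\nu_jG_j^{-1})\le t$, so Lemma 3.1 applies whenever it is called. Step 2 decreases $E$ and retains the lower bound. Step 3 increases $E$ and retains the upper bound. Both bounds therefore survive, and the required inertia is restored.

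Finally, $\operatorname{range}(R_jE_j)\subseteq\operatorname{range}(R_{j-1}E_{j-1})+\operatorname{span}\{y_j,u_j\}$, so (2.3) gives the last claim. □

In the rest of this section $s=2p$ and $t=2q$. By Lemma 2.3(ii), $A^2$ has at most $2p$ eigenvalues below $\alpha(N)^2$ and at most $2q$ above $\beta(N)^2$. Interlacing then yields

$$\gamma\in[\mu_j,\nu_j]\subseteq[\alpha(N)^2,\beta(N)^2]\qquad\text{for all }N\in\mathcal C_m(p,q),\ j\ge j_0. \tag{4.2}$$

We repeatedly use the fact that the eigenvalue moduli of a matrix lie between its extreme singular values.

**Proposition 4.2** *Let $m\ge2\ell+1$, let $T_m$ be nonsingular and let $B\succ0$. Then $M(B)\succ0$. The spectrum of $M(B)A$ consists of $\Lambda[BT_m]$ and of $n-m$ further eigenvalues, whose moduli lie in $[\alpha(N),\beta(N)]$ for every $N\in\mathcal C_m(p,q)$.*

*Proof* Fix $N$ (the class contains $I$) and write $\alpha,\beta$ for its two values. On $\mathcal K_m^\perp$ both $N$ and $X^T$ act as the identity. Lemma 2.3(i) and (3.2) give

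$$\|S^\dagger\|\le1/\alpha,\qquad\|\Pi A\Pi\|\le\beta.$$

We claim that

$$\alpha^2(S^\dagger)^2\preceq F\preceq\beta^2(S^\dagger)^2. \tag{4.3}$$

If $\rho=0$ this is immediate, since $S=\Pi A\Pi$. Otherwise take $x\in\mathcal K_m^\perp$, and set $c=u^Tx$ and $x'=x-cv$. Then $x'\perp u$, and

$$\|S^\dagger x\|^2=\|S^\dagger x'\|^2+\frac{c^2}{\|Su\|^2},\qquad x^TFx=\|x'\|^2+\frac{\gamma c^2}{\|Su\|^2}.$$

We have $\alpha\|S^\dagger x'\|\le\|x'\|$. Moreover $Sx'=\Pi A\Pi x'$, so

$$\|x'\|^2\le\|Sx'\|\,\|S^\dagger x'\|\le\beta\|x'\|\,\|S^\dagger x'\|.$$

Together with $\alpha^2\le\gamma\le\beta^2$, this proves (4.3).

Thus $F$ is positive definite on $\mathcal K_m^\perp$, and on that subspace the singular values of $F^{1/2}S$ lie in $[\alpha,\beta]$. The result follows from $X^{-1}M(B)AX=RBTR^T+F^{1/2}S$. □

**Theorem 4.3** *Let $A$ be symmetric and nonsingular, and suppose that the Lanczos process performs $m\ge2\ell+2$ steps. There is a preconditioner $M\succ0$, determined by at most $m+3$ steps, such that*

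$$\alpha(N)\le\alpha(M)\le\beta(M)\le\beta(N)\qquad\text{for every }N\in\mathcal C_m(p,q). \tag{4.4}$$

*In particular $\kappa(MA)\le\kappa(NA)$. Such an $M$ can be obtained*

(a) *by a one-pass scheme with memory $2\ell+6$;*

(b) *with $\operatorname{rank}(M-I)\le\ell+5$ and $\ell+5$ stored vectors, if the Lanczos vectors are generated a second time.*

*Proof* If $T_m$ is singular we replace $m$ by $m+1$, which enlarges the class. So assume $T=T_m$ nonsingular, and use $m+2$ steps. By Proposition 4.2 it suffices to choose $B$, independently of $N$, so that the eigenvalue moduli of $BT$ lie in $[\alpha,\beta]=[\alpha(N),\beta(N)]$.

(a) By (2.2), $T^2$ and $G_m$ differ only in the last diagonal entry. Hence

$$T^{-2}=(G_{m-1}^{-1}\oplus0)+\hat g\hat g^T, \tag{4.5}$$

where $\hat g$ is a multiple of $g_m$. Run Table 1 up to $m-1$, and set

$$H=\big((I+E_{m-1})\oplus0\big)+\gamma\hat g\hat g^T,\qquad B=H^{1/2}.$$

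From (4.1), (4.2) and (4.5) we get $\alpha^2T^{-2}\preceq H\preceq\beta^2T^{-2}$. The singular values of $BT$ therefore lie in $[\alpha,\beta]$, and so do its eigenvalue moduli.

To count the vectors, note that $\operatorname{range}(B-I)=\operatorname{range}(H-I)$. Also $z=RT^{-2}(Te_m)$ with $Te_m\in\operatorname{span}\{e_{m-1},e_m\}$, so (2.3) and (4.5) give $z\in\operatorname{span}\{y_{m-1},y_m\}$. By (3.4), the range of $M(B)-I$ is contained in

$$\operatorname{range}(R_{m-1}E_{m-1})+\operatorname{span}\{y_{m-1},y_m,u_m,u_{m+1},u_{m+2},u_{m+3}\}.$$

This subspace has dimension at most $2\ell+6$, and it is reached from $\mathcal V_{m-1}$ as Definition 2.2 requires.

(b) By (3.2), $T^{-1}$ differs from $R^TA^{-1}R$ by a matrix of rank at most one. Lemma 2.3(ii) and interlacing show that $T$ has at most $p+1$ eigenvalues in each of $(-\alpha,0)$ and $(0,\alpha)$. As a compression of $A$, it has at most $q$ in each of $(-\infty,-\beta)$ and $(\beta,\infty)$.

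Let $c=\sqrt\gamma\in[\alpha,\beta]$. From each of $(-c,0)$ and $(0,c)$ select the $p+1$ eigenvalues of $T$ nearest to zero. From each of $(-\infty,-c)$ and $(c,\infty)$ select the $q$ farthest from zero. Where there are fewer, select them all. Every eigenvalue with modulus outside $[\alpha,\beta]$ is then selected.

Within the inner group and within the outer group, pair eigenvalues of opposite sign as far as possible, and apply (3.1) in the plane of their eigenvectors. Move each unpaired eigenvalue to $\pm c$ by scaling along its eigenvector. The resulting $B$ has the required spectrum, and $\operatorname{rank}(B-I)\le\ell+1$. By (3.4), $M(B)$ is determined by at most $\ell+5$ combinations of Lanczos vectors. Their coefficients are known after the first pass, so they can be accumulated during the second. □

In case (a), $m$ need not be known in advance. One stores an orthonormal basis of $\operatorname{range}(R_jE_j)$ along with its Lanczos coordinates. A step appends at most two vectors and removes the discarded directions by Householder reflections. This takes $O(n(\ell+1))$ operations, plus work on matrices of order $j$.

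The next theorem shows that the factor two between (a) and (b) is unavoidable.

**Theorem 4.4** *Let $0\le d<2\ell$ and $C\ge1$, and put $J=\lfloor\ell/(2\ell-d)\rfloor+1$ and $m=(J+1)\ell$. There are $2J$ nonsingular indefinite tridiagonal matrices of order $(J+3)\ell$, each with $\kappa(A)\le(50CJ)^{2^{J+2}}$, having the following property for $b=e_1$. Every one-pass scheme with memory $d$, however many steps it takes, returns on at least one of them a preconditioner $M$ with*

$$\kappa(MA)>C\,\kappa(NA)\qquad\text{for some }N\in\mathcal C_m(p,0)\cup\mathcal C_m(0,q).$$

*Proof* See the Appendix. □

Both classes are contained in $\mathcal C_m(p,q)$. So memory $2\ell+6$ incurs no loss, whereas memory $2\ell-1$ incurs an unbounded one. If $d\le(2-\eta)\ell$ with $\eta>0$ fixed, then $J\le1+1/\eta$, and the loss is at least a constant times a fixed power of $\kappa(A)$.

Taking $p=q=r$ in both theorems settles the case where only the rank is prescribed. To match all corrections of rank at most $r$ on $\mathcal K_m$, $m\ge4r+2$, memory $4r+6$ suffices and memory $4r-1$ does not.

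## 5 Two further properties

Theorem 4.3 of [7] describes the preconditioned matrix through its singular values. For that criterion the factor two disappears.

**Proposition 5.1** *Let $A$ be symmetric and nonsingular, and suppose that the Lanczos process performs $m\ge\ell+1$ steps. A one-pass scheme with memory $\ell+4$ returns, after at most $m+1$ steps, a matrix $M\succ0$ such that the singular values of $MA$ lie between the extreme singular values of $NA$, for every $N\in\mathcal C_m(p,q)$.*

*Proof* Let $\sigma_1,\sigma_n$ be those extreme values, so that

$$\sigma_1^2A^{-2}\preceq N^2\preceq\sigma_n^2A^{-2}.$$

Since $N^2-I$ has the inertia of $N-I$, the matrix $A^2$ has at most $p$ eigenvalues below $\sigma_1^2$ and at most $q$ above $\sigma_n^2$. Run Table 1 with $s=p$ and $t=q$. Then $[\mu_m,\nu_m]\subseteq[\sigma_1^2,\sigma_n^2]$. With $R=R_m$, define $M$ by

$$M^2=R(I+E_m)R^T+PP^T,\qquad P=I-RG_m^{-1}R^TA^2.$$

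For any $x$, the vector $x'=P^Tx$ is orthogonal to $\mathcal K_m$, so $Nx'=x'$. With $\xi=R^Tx$,

$$x^TA^{-2}x=\xi^TG_m^{-1}\xi+x'^TA^{-2}x',\qquad x^TM^2x=\xi^T(I+E_m)\xi+x'^TN^2x'.$$

By (4.1), $\sigma_1^2A^{-2}\preceq M^2\preceq\sigma_n^2A^{-2}$, as required.

Only the last two columns of $\Pi A^2R$ can be nonzero, and $P=\Pi-RG_m^{-1}(\Pi A^2R)^T$. Hence the range of $M-I$ lies in $\mathcal V_m+\operatorname{span}\{u_{m+1},u_{m+2}\}$. □

We next show that plain restarts with Ritz vectors admit no guarantee like (4.4), whatever their memory.

**Proposition 5.2** *Let $T_k$ be nonsingular, $\rho_{k+1}\ne0$ and $n\ge k+2$. Suppose that on these data a one-pass scheme has $R_kT_k^{-1}e_k\notin\mathcal V_k$. Then the ratio of $\kappa(MA)$ to $\inf\{\kappa(NA):N\in\mathcal C_{k+1}(1,0)\}$ is unbounded over the nonsingular symmetric matrices producing these data. The hypothesis holds if $\mathcal V_k$ is spanned by fewer than $k$ Ritz vectors, or by fewer than $k$ harmonic Ritz vectors.*

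*Proof* In the Lanczos basis take $A=T_{k+1}\oplus I$, where the last diagonal entry of $T_{k+1}$ is $\rho_{k+1}^2e_k^TT_k^{-1}e_k+\varepsilon$. Then $\beta(M)\ge1$. Choose a unit vector $x=R_k\xi\perp\mathcal V_k$ with $\xi^TT_k^{-1}e_k\ne0$. We have $Mx=x$ and

$$x^TA^{-1}x=\xi^TT_k^{-1}\xi+\rho_{k+1}^2(\xi^TT_k^{-1}e_k)^2/\varepsilon.$$

By Lemma 2.3(i), $\kappa(MA)\to\infty$ as $\varepsilon\to0$. Exactly one eigenvalue of $A$ tends to zero, and scaling along its eigenvector gives $N\in\mathcal C_{k+1}(1,0)$ with $\kappa(NA)$ bounded.

The Ritz and harmonic Ritz coordinate vectors solve $T_k\psi=\theta\psi$ and $G_k\psi=\theta T_k\psi$, respectively. Each family is a $T_k$-orthogonal basis. In both cases $e_k^T\psi\ne0$, since otherwise, by (2.2), the irreducible matrix $T_k$ would have an eigenvector with last entry zero. Thus $T_k^{-1}e_k$ is not $T_k$-orthogonal to an omitted $\psi$, and it is not in the span of the others. □

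## 6 Conclusions

For symmetric indefinite systems, one pass over the Lanczos vectors suffices to match the spectral condition number of every benchmark in $\mathcal C_m(p,q)$. The memory this takes is $2(p+q)$, up to an additive constant of at most six. The factor two arises because a benchmark can pair outliers of opposite sign after seeing all of them.

The analysis assumes exact arithmetic, and we report no numerical experiments. Loss of orthogonality in long runs remains to be studied. Our guarantee controls the extreme eigenvalue moduli. It does not control the clustering between them, or the positive and negative spectral intervals separately. The lower bound uses very ill-conditioned matrices, and it does not cover methods that apply $A$ to their stored vectors.

## Appendix

*Proof of Theorem 4.4* We present $\ell$ negative outliers, followed by successive generations of positive ones. A scheme that is short of memory must pair some negative directions with each generation, and it cannot use the same direction twice.

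**The matrices.** Let $\omega=50CJ$, $h_0=1$ and $h_k=(\omega h_{k-1})^2$, so that $h_k=\omega^{2^{k+1}-2}$. For $1\le k\le J$, define diagonal matrices $D_k^{\rm in}$ and $D_k^{\rm out}$ of order $n=(J+3)\ell$ by listing their entries in order:

- block $0$ has $p$ *small* entries $-1/h_J$ and $q$ *large* entries $-h_J$;
- for $1\le i\le k$, block $i$ has $p$ small entries $1/h_i$ and $q$ large entries $h_i$;
- a final group has $2\ell$ entries, equal to $h_J$ in $D_k^{\rm in}$ and to $1/h_J$ in $D_k^{\rm out}$;
- any remaining entries equal $1$.

For $D_k^{\rm in}$, pair the small entries of blocks $0$ and $k$ by (3.1) with $c=1$. This gives $N\succeq I$ with $\operatorname{rank}(N-I)\le p$, and the eigenvalue moduli of $ND_k^{\rm in}$ lie in $[1/h_{k-1},h_J]$.

For $D_k^{\rm out}$, pair the large entries instead. This gives $0\prec N\preceq I$ with $\operatorname{rank}(N-I)\le q$, and moduli in $[1/h_J,h_{k-1}]$.

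Obtain $A_k^{\rm in}$ and $A_k^{\rm out}$ by placing the same $\varepsilon>0$ in every position next to the diagonal. Choose $\varepsilon$ so small that, in all $2J$ cases, $A$ is nonsingular and indefinite, and

$$\|A-D\|\le\tfrac12,\qquad\|A^{-1}-D^{-1}\|\le\tfrac12,\qquad\kappa(NA)\le2h_{k-1}h_J. \tag{A.1}$$

Then $\kappa(A)\le4h_J^2\le\omega^{2^{J+2}}$. For $b=e_1$ we have $u_j=e_j$, so each $N$ belongs to $\mathcal C_m(p,0)$ or to $\mathcal C_m(0,q)$.

Suppose, for a contradiction, that a scheme with memory $d$ achieves

$$\kappa(MA)\le2Ch_{k-1}h_J \tag{A.2}$$

on both matrices of index $k$, for every $k$. If it stops early, we regard $\mathcal V_j$ as constant afterwards.

**The discarded vectors.** The first $(k+1)\ell$ Lanczos steps coincide for all the matrices of index at least $k$. So $\mathcal V_{(k+1)\ell}$ is common to them. Let $\mathcal Z_k$ be the space of vectors supported on blocks $0$ and $k$ and orthogonal to $\mathcal V_{(k+1)\ell}$. Then

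$$\dim\mathcal Z_k\ge2\ell-d. \tag{A.3}$$

These vectors are orthogonal to all later Lanczos vectors, and hence to all later $\mathcal V_j$. Therefore the output $M$ on a matrix of index $k$ fixes every vector of $\mathcal Z_1,\dots,\mathcal Z_k$.

On $\mathcal Z_k$, diagonalize the quadratic form given by the sum of squares of the coordinates in small positions. This yields a splitting $\mathcal Z_k=\mathcal Z_k^{\rm in}\oplus\mathcal Z_k^{\rm out}$. Vectors of the first space have at least half of their squared norm in small positions, and vectors of the second have at least half in large positions.

**The small positions.** Consider the output $M$ on $A_k^{\rm in}$. Since $\operatorname{rank}(M-I)<2\ell$, it fixes a unit vector supported on the final group. Lemma 2.3(i) and (A.1) give $\beta(M)\ge h_J/2$, and then (A.2) gives $1/\alpha(M)\le4Ch_{k-1}$. Using Lemma 2.3(i) again, for unit vectors $x\in\mathcal Z_k$ and $y\in\mathcal Z_i$ with $i\le k$,

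$$|x^T(D_k^{\rm in})^{-1}y|\le4Ch_{k-1}+\tfrac12. \tag{A.4}$$

The large positions contribute at most $1$ in modulus to this bilinear form. So the contribution of the small positions is at most $6Ch_{k-1}$ in modulus.

Let $\phi(x)\in\mathbb R^p$ be $\sqrt{h_J}$ times the part of $x$ in the small positions of block $0$. Take a unit vector $x\in\mathcal Z_k^{\rm in}$, and let $\bar x$ be its part in the small positions of block $k$. With $y=x$ we obtain

$$\big|\,h_k\|\bar x\|^2-\|\phi(x)\|^2\,\big|\le6Ch_{k-1}.$$

Consequently

$$\frac{h_k}{2}\le h_k\|\bar x\|^2+\frac{h_k}{h_J}\|\phi(x)\|^2\le2\|\phi(x)\|^2+6Ch_{k-1}.$$

Since $6Ch_{k-1}\le h_k/4$, it follows that

$$\|\phi(x)\|^2\ge h_k/8. \tag{A.5}$$

In particular $\phi$ is injective on each $\mathcal Z_k^{\rm in}$.

Now let $y\in\mathcal Z_i^{\rm in}$ be a unit vector, with $i<k$. The supports of $x$ and $y$ meet only in block $0$, so (A.4) gives $|\phi(x)^T\phi(y)|\le6Ch_{k-1}$. By (A.5), applied at both indices,

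$$\frac{|\phi(x)^T\phi(y)|}{\|\phi(x)\|\,\|\phi(y)\|}\le\frac{48Ch_{k-1}}{\sqrt{h_ih_k}}\le\frac{48C}{\omega}<\frac1J.$$

Hence unit vectors chosen from distinct spaces $\phi(\mathcal Z_k^{\rm in})$ have a strictly diagonally dominant Gram matrix, and are linearly independent. These spaces form a direct sum in $\mathbb R^p$, so

$$\sum_{k=1}^J\dim\mathcal Z_k^{\rm in}\le p.$$

**The large positions.** On $A_k^{\rm out}$ the final group gives $1/\alpha(M)\ge h_J/2$, and so $\beta(M)\le4Ch_{k-1}$. Thus (A.4) holds with $D_k^{\rm out}$ in place of $(D_k^{\rm in})^{-1}$. The same argument, with small and large positions exchanged, gives

$$\sum_{k=1}^J\dim\mathcal Z_k^{\rm out}\le q.$$

Adding the two bounds and using (A.3), we obtain $J(2\ell-d)\le\ell$, which contradicts the definition of $J$. So (A.2) fails for one of the matrices, and for that matrix (A.1) gives $\kappa(MA)>C\kappa(NA)$. □
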